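# Arithmetic-Mean μP at High Resolution: Dimension- and Data-Dependent Depth Laws for CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic-mean μP (AM-μP) selects the learning rate at which the one-step pre-activation update has unit mean square, averaged over layers. For ReLU convolutional networks of depth $L$, Zhang et al. (2025) state that this rate is $\kappa L^{-3/2}$ in one and two dimensions, with $\kappa$ independent of resolution. We ask what the depth law becomes when resolution is large compared with depth, and determine it up to constant factors for infinitely many channels. The exponent depends on the spatial dimension, the output head, and the low-frequency spectrum of the pixel energies. With independent pixels and global average pooling, the rate is $\Theta(L^{-9/16})$ in 1D, $\Theta(L^{-5/6})$ in 2D and $\Theta(L^{-7/6})$ in 3D. The exponent $-3/2$ returns in dimension four. We compute the leading constants in 2D and 3D. Correlated inputs realize every exponent in $[-3/2,-1/6)$ for one fixed 2D architecture, and normalizing each input pixel restores $-3/2$.

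## 1 Introduction

A depth law lets one tune the learning rate (LR) on a shallow network and reuse it on a deep one. For ReLU multilayer perceptrons (MLPs), the maximal-update LR is of order $L^{-3/2}$ (Jelassi et al., 2023). Zhang et al. (2025) introduce AM-μP and propose the same law for convolutional networks (CNNs). They count channels times positions as the width, and let resolution enter only through a boundary correction that vanishes on large inputs.

**The question.** If resolution is a form of width, the depth law should survive sending it to infinity. Does it? Positions differ from channels because they share a filter. On a large image, the update at one position is produced almost entirely by gradients from distant positions. Its size depends on how long those gradients stay aligned across layers.

**Main results.** Let the squared pixel norms have spectral density of order $|\omega|^{\beta-d}$ near zero, where $d$ is the spatial dimension. Independent pixels have $\beta=d$. In the high-resolution limit, the AM-μP rate has the following order.

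| Input | Pooled head | Dense head (one label per position) |
|---|---|---|
| $d=1$, $\beta<4$ | $L^{-(4+5\beta)/16}$ | $L^{-(28+5\beta)/32}$ |
| $d\ge2$, $\beta<4$ | $L^{-(1+2\beta)/6}$ | $L^{-(5+\beta)/6}$ |
| $\beta\ge4$, or constant pixel norm | $L^{-3/2}$ | $L^{-3/2}$ |

**Mechanism.** The following heuristic guides the proofs. At depth $L$, the logarithm of the pre-activation variance has spatial slope of order $L^{-(2+\beta)/4}$. Two positions with slopes $a,a'$ weight their neighbors differently. Each convolution therefore adds about $|a-a'|^2$ to the squared angle $\theta^2$ between their features, while each ReLU removes about $\theta^3$. These effects balance at $\theta\asymp|a-a'|^{2/3}$. Gradients stay aligned for about $1/\theta\asymp L^{(2+\beta)/6}$ layers, which is $o(L)$ when $\beta<4$.

In 1D this balance predicts the wrong exponent. The update is dominated there by rare positions whose slopes nearly coincide.

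**Contributions.**

- **Depth laws.** We prove matching upper and lower bounds for every entry of the table (Theorem 1).
- **Constants and finite resolution.** For independent pixels we find the leading constants in 2D and 3D, and show that side length $L^3$ suffices (Theorem 2).
- **Allocation of the budget.** In a pooled homogeneous CNN, the arithmetic-mean and single-layer criteria can differ by a power of $L$ (Theorem 3).

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and theorems, and Section 4 gives inputs that satisfy the assumptions. The theorems are proved in Appendices A–D.

## 2 Related Work

### 2.1 Depth Laws for Maximal Updates

Yang et al. (2022) use maximal updates to transfer hyperparameters across widths. Jelassi et al. (2023) derive the $L^{-3/2}$ law for MLPs, and Chizat and Netrapalli (2024) interpret it through the angle between feature updates and gradients. Chen et al. (2024) propose architecture-dependent rules.

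The closest works are Zhang et al. (2025) and its extension by Wu et al. (2026). We use their criterion, with the linearized update made explicit in the latter. Our dense head models the per-position labels in the derivation of Zhang et al. Our pooled head models the classifier in their experiments.

### 2.2 Kernels of Wide CNNs

The ReLU covariance formula is due to Cho and Saul (2009). The convolutional covariance and tangent-kernel recursions come from Xiao et al. (2018), Novak et al. (2019) and Arora et al. (2019). Hayou et al. (2019) and Xiao et al. (2020) study their large-depth behavior on a fixed grid. Matveev et al. (2026) study joint depth and channel scaling numerically, also on a fixed grid.

The $3/2$-power singularity of the ReLU correlation map is well known. Fernandez Sarmiento (2026) examines its response to dropout. In our setting the perturbation comes from the input and varies in space. The LR depends on the probability that it is unusually small.

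## 3 Methods

### 3.1 Preliminaries: AM-μP at High Resolution

Let $\Lambda=\{1,\dots,N\}^d$ and $\mathcal K=\{-s,\dots,s\}^d$, with $s\ge1$ and $k=|\mathcal K|$. For pixels $x_p\in\mathbb R^{C_0}$, define $z_p^{(\ell)}\in\mathbb R^C$ by

$$z_p^{(1)}=\sum_{\delta\in\mathcal K}W_\delta^{(1)}x_{p+\delta},\qquad z_p^{(\ell)}=\sum_{\delta\in\mathcal K}W_\delta^{(\ell)}\sigma\big(z_{p+\delta}^{(\ell-1)}\big)\quad(2\le\ell\le L).$$

Here $\sigma$ is ReLU, and padding is circular or zero. The weights are independent centered Gaussians with He variance: $2/(kC_0)$ in the first layer and $2/(kC)$ afterwards.

As in Jelassi et al. (2023), the readout has mean-field scale: $f_p=C^{-1}v^\top\sigma(z_p^{(L)})$ with $v\sim\mathcal N(0,I_C)$. The two heads have losses

$$\mathcal L_{\rm pool}=\frac12\Big(\frac1{|\Lambda|}\sum_pf_p-y\Big)^2,\qquad \mathcal L_{\rm dense}=\frac1{2\sqrt{|\Lambda|}}\sum_p(f_p-y_p)^2.$$

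The labels are uniform signs, independent of each other and of everything else. Changing the factor $|\Lambda|^{-1/2}$ would rescale the LR by a depth-independent amount.

Take one gradient step with the μP rates, namely $\eta C/C_0$ in the first layer and $\eta$ in the other convolutions. Let $\Delta z_p^{(\ell)}$ be the resulting change to first order in $\eta$. Define

$$S_\ell^N=\lim_{C\to\infty}\mathbb E\frac1{C|\Lambda|}\sum_p|\Delta z_p^{(\ell)}|^2,\qquad S_\ell=\lim_{N\to\infty}S_\ell^N,\qquad \bar S=\frac1L\sum_{\ell=1}^LS_\ell.$$

Appendix A shows that these limits exist and that $S_\ell$ does not depend on the padding. The **AM-μP rate** $\eta^\star(L)$ solves $\bar S=1$. We define $\bar S^N$ and $\eta_N^\star(L)$ in the same way from $S^N_\ell$.

### 3.2 Structural Assumptions on the Input

The input is the restriction to $\Lambda$ of a stationary ergodic field $(x_p)_{p\in\mathbb Z^d}$ with $x_p\ne0$ almost surely. Its **pixel energy** is $u_0(p)=2|x_p|^2/C_0$. We assume that it has mean one and finite variance. A *linear statistic* is a finite linear combination of the variables $u_0(p)-1$. We assume:

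- **(I1)** The field $u_0$ has a spectral density comparable to $|\omega|^{\beta-d}$ near $\omega=0$, for some $\beta>0$.
- **(I2)** For each $m$ there is $K_m$ such that $\|Y\|_m\le K_m\|Y\|_2$ for all linear statistics $Y$.
- **(I3)** Vectors of one or two linear statistics with identity covariance have uniformly bounded densities.

Constants implicit in $\lesssim$ and $\asymp$ depend only on $d$, $s$ and the input law.

### 3.3 Depth Laws for Convolutional Networks

Set

$$\gamma=\begin{cases}(12+5\beta)/16,&d=1,\ \beta<4,\\ (2+\beta)/3,&d\ge2,\ \beta<4,\\ 2,&\beta\ge4.\end{cases}$$

**Theorem 1 (Depth scaling at high resolution).** *Under (I1)–(I3), as $L\to\infty$,*

$$\boxed{\ \eta^\star_{\rm pool}(L)\asymp L^{1/2-\gamma},\qquad \eta^\star_{\rm dense}(L)\asymp L^{-(1+\gamma)/2}.\ }$$

*If instead $u_0\equiv1$, both rates are of order $L^{-3/2}$.*

*Implication.* On a fixed circularly padded grid, the exponent $-3/2$ is correct (see the remark after Lemma 2). For $\beta<4$, however, the depth and resolution limits do not commute, and that law cannot hold uniformly in resolution. Giving all pixels the same norm restores it. The proof is in Appendix C.

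**Theorem 2 (Constants and finite resolution).** *Suppose also that the pixels are independent, with $V=\operatorname{Var}u_0(0)>0$.*

*(a) Let $d\in\{2,3\}$ and $\nu=s(s+1)/3$. For independent standard Gaussians $Z_1,Z_2,Z_3\in\mathbb R^d$, put*

$$\rho_{ij}=\left(\frac{3V|Z_i-Z_j|^2}{16\pi^2(4\pi\nu)^{d/2}}\right)^{1/3}.$$

*Then the following expectations are finite, and*

$$\eta^\star_{\rm pool}\sim\frac{2\,L^{-(1+2d)/6}}{k\sqrt{\mathbb E[\rho_{12}^{-1}\rho_{13}^{-1}\rho_{23}^{-2}]}},\qquad \eta^\star_{\rm dense}\sim\frac2k\sqrt{\frac{(\gamma+1)(\gamma+2)}{\mathbb E\rho_{12}^{-2}}}\;L^{-(5+d)/6}.$$

*(b) For every $d$, either head and either padding, $\eta_N^\star(L)/\eta^\star(L)\to1$ uniformly over $N\ge L^3$.*

The proof is in Appendix D.

### 3.4 Allocation of the Update Budget

**Theorem 3 (Concentration in the top layers).** *Assume (I1)–(I3) with $d\ge2$ and $\beta<4$, and use the pooled head. At $\eta=\eta^\star$,*

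$$S_L\asymp L^{(4-\beta)/6},\qquad S_{L-t}\lesssim L^{(8+\beta)/6}\,t^{-2}\quad(1\le t<L).$$

*The rate defined by the single-layer condition $S_L=1$ is of order $L^{-(2+\beta)/4}$.*

*Implication.* Identical layers need not share the budget evenly. For independent 2D pixels, the top layer receives update energy of order $L^{1/3}$, while layers with $t\gg L^{5/6}$ receive $o(1)$. The single-layer rate has order $L^{-1}$, compared with $L^{-5/6}$ for AM-μP. The proof is in Appendix C.

## 4 Examples

We use the following theorem of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto an $m$-dimensional subspace has density at most $(cK)^m$, where $c$ is absolute.

### 4.1 Independent Pixels

Suppose the pixels are i.i.d. and $u_0(0)$ has a bounded density and all moments. Standard Gaussian pixels with $C_0\ge2$, suitably scaled, are an example. Then (I1) holds with $\beta=d$. Rosenthal's inequality gives (I2), and the projection theorem gives (I3).

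### 4.2 Every Spectral Exponent

Fix $\beta>0$. Choose a real even Schwartz function $\psi$ whose Fourier transform is supported in $\frac12\le|\omega|\le3$ and is nonzero on $1\le|\omega|\le2$. Take independent uniform variables $w_{j,q}\in[-1,1]$ and $b_i\in\{0,1\}^d$, and put $o_j=\sum_{0\le i<j}2^ib_i$. Define

$$u_0(p)=1+c\sum_{j\ge0}2^{-j\beta/2}\sum_{q\in\mathbb Z^d}\psi\big(2^{-j}(p+o_j)-q\big)w_{j,q}.$$

For small $c>0$ this lies in $[\frac12,\frac32]$. Take $C_0=1$ and $x_p=\sqrt{u_0(p)/2}$.

The random shifts make the field stationary. It is a uniform limit of truncations that, given the shifts, are finitely dependent and periodic in law. Spatial averages of bounded local functions of each truncation converge to their unconditional means. Passing to the limit for Lipschitz functions proves ergodicity.

By Poisson summation, the conditional covariance does not depend on the shifts. Its spectral density is

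$$\frac{c^2}3\sum_{j\ge0}2^{j(d-\beta)}\hat\psi(2^j\omega)^2\asymp|\omega|^{\beta-d}\qquad(0<|\omega|\le1).$$

This proves (I1). Given the shifts, linear statistics are weighted sums of independent uniform variables, so Khintchine's inequality gives (I2). For (I3), apply the projection theorem to a finite partial sum with covariance at least $\frac12I$. Adding the independent remainder cannot increase the density bound.

## 5 Conclusion

At high resolution, the depth exponent of a wide ReLU CNN is not determined by its architecture alone. For a pooled 2D network, the examples above realize every exponent in $[-3/2,-1/6)$.

**Outlook.** The theorems concern the linearized first step with infinitely many channels. They do not determine the best LR after an epoch, and they do not contradict measurements at moderate depth on small images. We have not optimized the condition $N\ge L^3$, and we leave open the full crossover between fixed and high resolution.

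## Appendix A. Proof of the Update Formula

Let $(PF)(p)=k^{-1}\sum_{\delta\in\mathcal K}F(p+\delta)$, with the network's padding. On functions of two positions, $P$ shifts both by the same $\delta$. Put

$$u_\ell=P^\ell u_0,\qquad R_\ell(p,q)=\sqrt{u_\ell(p)u_\ell(q)},\qquad \Psi(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi.$$

The function $\Psi$ decreases from $1$ to $0$ on $[0,\pi]$. Write the forward covariance as $\Sigma_\ell=R_\ell\cos\theta_\ell$, and let $\chi_\ell=1-\theta_\ell/\pi$. Starting from $\Sigma_1=\Theta_1=P[2x_p\cdot x_q/C_0]$, define

$$\Sigma_{\ell+1}=P[R_\ell\Psi(\theta_\ell)],\qquad \Theta_{\ell+1}=\Sigma_{\ell+1}+P[\chi_\ell\Theta_\ell],\qquad \Xi_\ell=P[\chi_{\ell+1}\Xi_{\ell+1}].\tag{1}$$

Products are pointwise. The terminal value is $\Xi_L=1$ for the pooled head and $\Xi_L(q,r)=|\Lambda|\mathbf 1_{q=r}$ for the dense head. Finally, let

$$\Gamma_\ell(p,q,r)=1-\frac{\theta_\ell(p,q)+\theta_\ell(p,r)+\theta_\ell(q,r)}{2\pi}\in[0,1].$$

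By the Gaussian orthant formulas, $\chi_\ell/2$ and $\Gamma_\ell/2$ are the probabilities that the two, respectively three, gates are all open.

**Lemma 1 (Infinite-channel formula).** *With $\operatorname{avg}$ denoting the average over $\Lambda$,*

$$S_\ell^N=\frac{k^2\eta^2}4\,\mathbb E\operatorname{avg}_p\Big[\sum_{h<\ell}P^{\ell-h}A_h^N(p)+B_\ell^N(p)\Big],$$

*where*

$$\begin{aligned}A_h^N(p)&=\operatorname{avg}_{q,r}\Theta_h(p,q)\Theta_h(p,r)\Xi_h(q,r)\Gamma_h(p,q,r)\ge0,\\ B_h^N(p)&=\tfrac12\operatorname{avg}_{q,r}\Theta_h(p,q)\Theta_h(p,r)\Xi_h(q,r)\chi_h(q,r)\ge0.\end{aligned}$$

*Proof.* We use the Master Theorem of Yang (2020, Theorem 2.10 and Box 1). It concerns a fixed computation on vectors in $\mathbb R^C$, starting from Gaussian vectors with i.i.d. coordinate tuples. The allowed operations are polynomially bounded coordinatewise maps, and multiplication by independent matrices with i.i.d. $\mathcal N(0,\sigma_W^2/C)$ entries or by their transposes.

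The theorem states that coordinate averages of polynomially bounded functions converge almost surely to expectations over limit variables $[w]$. Coordinatewise maps act directly on these variables, and

$$[Ww]=\widehat{Ww}+\sigma_W^2\sum_g[g]\ \mathbb E\frac{\partial[w]}{\partial\widehat{W^\top g}}.\tag{2}$$

The sum runs over earlier products $W^\top g$. The hatted variables are centered and jointly Gaussian, with $\mathbb E\,\widehat{Ww}\,\widehat{Ww'}=\sigma_W^2\mathbb E([w][w'])$. The families belonging to each matrix, to each transpose, and to the initial vectors are independent. Expected derivatives are defined by Gaussian integration by parts.

Condition on the input and labels. Write $g_p^\ell=-C|\Lambda|\,\partial\mathcal L/\partial z_p^{(\ell)}=\sigma'(z_p^{(\ell)})\xi_p^\ell$ and $\Delta z^{(\ell)}=\frac{k\eta}2U^\ell$. The chain rule gives

$$\xi_p^\ell=\sum_\delta W_\delta^{(\ell+1)\top}g_{p-\delta}^{\ell+1},\qquad U_p^\ell=\sum_\delta W_\delta^{(\ell)}\big(\sigma'(z^{(\ell-1)})U^{\ell-1}\big)_{p+\delta}+\operatorname{avg}_q\tilde\Sigma_\ell(p,q)g_q^\ell.$$

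For $\ell=1$, the first sum in $U^\ell$ is absent and $\tilde\Sigma_1=\Sigma_1$. Otherwise $\tilde\Sigma_\ell=P[2\sigma(z_p^{(\ell-1)})\cdot\sigma(z_q^{(\ell-1)})/C]$.

Almost surely, $\tilde\Sigma_\ell\to\Sigma_\ell$ and $f_p\to0$. These scalars enter $U^\ell$ only as coefficients of finitely many vectors computed by the allowed operations, so we may replace them by their limits. From now on all symbols denote limit variables.

Descending from layer $L$, the vector $\xi^\ell$ is centered Gaussian and independent of the forward variables. Indeed, its correction term in (2) vanishes because $g^{\ell+1}$ has conditional mean zero given those variables. Its covariance obeys the recursion for $\Xi_\ell$, and equals $\Xi_\ell$ after averaging over labels.

We claim that

$$U_p^\ell=\zeta_p^\ell+\operatorname{avg}_q\Theta_\ell(p,q)\,\sigma'(z_q^{(\ell)})\xi_q^\ell,\tag{3}$$

where $(\zeta^\ell,z^{(\ell)})$ is centered Gaussian and independent of $\xi^\ell$. This holds with $\zeta^1=0$. Given (3), apply (2) with $\sigma_W^2=2/k$. The correction belonging to $W_\delta^{(\ell+1)}$ is

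$$k^{-1}\operatorname{avg}_q(\chi_\ell\Theta_\ell)(p+\delta,q+\delta)\,g_q^{\ell+1}.$$

Summing over $\delta$ proves (3) at layer $\ell+1$, with $\mathbb E(\zeta^{\ell+1})^2=2P\,\mathbb E[\sigma'(z^{(\ell)})(U^\ell)^2]$.

Sign symmetry gives $2\mathbb E[\sigma'(z_p^{(\ell)})(\zeta_p^\ell)^2]=\mathbb E(\zeta_p^\ell)^2$, and cross terms vanish because $\xi^\ell$ is centered. After averaging over labels,

$$\mathbb E(\zeta^{\ell+1})^2=P\big[\mathbb E(\zeta^\ell)^2+A_\ell^N\big],\qquad \mathbb E(U^\ell)^2=\mathbb E(\zeta^\ell)^2+B_\ell^N.$$

Both $A^N_\ell$ and $B^N_\ell$ arise as second moments, so they are nonnegative.

Finally, $C^{-1}|\Delta z_p^{(\ell)}|^2$ is bounded by a fixed polynomial in the pixel norms, the operator norms of the hidden weights, $C^{-1/2}\|W_\delta^{(1)}\|$ and $C^{-1/2}|v|$. All their moments are bounded in $C$, so the expectations converge too. ∎

**Lemma 2 (Elementary bounds).** *We have $|\Theta_\ell|\le\ell R_\ell$ for all $\ell$, and $\Theta_\ell\ge0$ for $\ell\ge3$.*

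*Proof.* Cauchy–Schwarz gives $PR_\ell\le R_{\ell+1}$, and the first claim follows by induction. Next,

$$\Theta_2=P\big[R_1\big(2\Psi(\theta_1)-\pi^{-1}\sin\theta_1\big)\big]\ge-R_2/\pi.$$

Since $\Sigma_2\ge0$, we have $\Psi(\theta_2)\ge1/\pi$. Hence $\Theta_3=P[R_2\Psi(\theta_2)+\chi_2\Theta_2]\ge0$, and (1) preserves this sign. ∎

*Remark.* With circular padding, the terms $p=q=r$ give $\mathbb EA_h^N(p)\ge|\Lambda|^{-2}h^2$ for $h\ge3$. Lemma 2 gives $\mathbb E(A_h^N+B_h^N)\lesssim h^2$. Thus $\eta_N^\star$ has order $L^{-3/2}$ when $N$ is fixed.

Now take independent copies $x^1,x^2,x^3$ of the field on $\mathbb Z^d$. Define $\theta_\ell^{ij}(p)$, $\Theta_\ell^{ij}(p)$ and the other pair quantities by (1), pairing position $p$ of copy $i$ with position $p$ of copy $j$. Set $\Xi_L^{ij}=1$. An omitted position means $p=0$.

**Lemma 3 (High-resolution formula).** *For either padding,*

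$$S_\ell=\frac{k^2\eta^2}4\Big[\sum_{h<\ell}A_h+B_\ell\Big],\qquad \bar S=\frac{k^2\eta^2}{4L}\sum_{h=1}^L\big[(L-h)A_h+B_h\big],\tag{4}$$

*where $A_h,B_h\ge0$ are given by*

$$\begin{array}{lll}\text{pooled:}&A_h=\mathbb E[\Theta_h^{12}\Theta_h^{13}\Xi_h^{23}\Gamma_h^{123}],&B_h=\frac12\mathbb E[\Theta_h^{12}\Theta_h^{13}\Xi_h^{23}\chi_h^{23}],\\[3pt] \text{dense:}&A_h=\mathbb E[(\Theta_h^{12})^2\chi_h^{12}],&B_h=\frac12\mathbb E(\Theta_h^{12})^2.\end{array}$$

*For independent pixels, $|\bar S^N-\bar S|\lesssim\eta^2L^4/N$.*

*Proof.* Consider the pooled head. When $p,q,r$ are farther than $3sL$ from the boundary, each summand in Lemma 1 is a fixed continuous function of the three input patches of radius $2sL$. By the ergodic theorem, the patches at three independent uniform positions converge in law to three independent patches.

By Lemma 2 and (I2), every summand has $L^2$ norm $O(L^2)$. This gives uniform integrability and makes the boundary fraction $O(L/N)$ negligible. The operators $P^{\ell-h}$ alter the spatial average only within that boundary layer.

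For the dense head, $\Xi_h$ is diagonal. Its diagonal entries are at most $|\Lambda|$, with equality in the interior. The same argument then applies to pairs.

For independent pixels, disjoint interior patches are exactly independent. The remaining tuples form a fraction $O(L/N)$. Summing their errors over at most $L$ layers gives the last claim. ∎

## Appendix B. Proof of the Angle Estimates

We work with copies $1,2$ and omit the superscript $12$. Let $(X_j)$ be a random walk with uniform steps in $\mathcal K$, independent of the inputs. The symbols $\mathsf P_p,\mathsf E_p$ refer only to this walk, started at $p$.

### B.1 A Comparison Principle

Define $\phi(1-\cos\theta)=1-\Psi(\theta)$, and set $\phi=1$ on $[2,\infty)$. Then $\phi(0)=0$ and $\phi'(1-\cos\theta)=1-\theta/\pi$. So $\phi$ is concave, nondecreasing and 1-Lipschitz. Moreover,

$$z-\phi(z)\asymp z^{3/2}\ \text{ on }[0,2],\qquad z-\phi(z)\sim\frac{(2z)^{3/2}}{3\pi}\ \text{ as }z\to0.\tag{5}$$

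The function $\Phi_r(z)=r\phi(z/r)$ is subadditive in $z$ and nondecreasing in $r$. By (1), the quantity $D_\ell=R_\ell(1-\cos\theta_\ell)$ satisfies

$$D_{\ell+1}=P[\Phi_{R_\ell}(D_\ell)]+H_\ell,\qquad H_\ell:=R_{\ell+1}-PR_\ell\ge0.\tag{6}$$

For $\lambda\ge0$, let $D_r^*(\lambda)$ be the unique solution of $z=\Phi_r(z)+\lambda$. By (5), uniformly for $r\in[\frac12,2]$,

$$D_r^*(\lambda)\sim\tfrac12r^{1/3}(3\pi\lambda)^{2/3}\qquad(\lambda\to0).\tag{7}$$

**Lemma 4 (Comparison with a constant source).** *Let $1\le n<\ell$. Suppose that $\frac12\le r_-\le R_m(q)\le r_+\le2$ whenever $\ell-n\le m<\ell$ and $|q-p|_\infty\le sn$. There is an absolute constant $c_0$ such that, for every $\lambda\ge0$,*

$$\begin{aligned}D_\ell(p)&\le D_{r_+}^*(\lambda)+c_0n^{-2}+\sum_{j=0}^{n-1}\mathsf E_p\big(H_{\ell-1-j}(X_j)-\lambda\big)_+,\\ D_\ell(p)&\ge D_{r_-}^*(\lambda)-c_0n^{-2}-\sum_{j=0}^{n-1}\mathsf E_p\big(\lambda-H_{\ell-1-j}(X_j)\big)_+.\end{aligned}$$

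*Proof.* For the first bound, put $r=r_+$, $E_m=(D_m-D_r^*)_+$ and $G_m=(H_m-\lambda)_+$. For the second, put $r=r_-$, $E_m=(D_r^*-D_m)_+$ and $G_m=(\lambda-H_m)_+$. In both cases, monotonicity and subadditivity give

$$E_{m+1}\le P\Phi_r(E_m)+G_m$$

throughout the backward cone of $(\ell,p)$. Since $\Phi_r\le r$ and $\Phi_r(z+z')\le\Phi_r(z)+z'$, induction yields

$$E_\ell(p)\le b_n+\sum_{j=0}^{n-1}P^jG_{\ell-1-j}(p),\qquad b_1=r,\quad b_{i+1}=\Phi_r(b_i).$$

By (5), $b_{i+1}^{-1/2}\ge b_i^{-1/2}+c$ for an absolute $c>0$. Thus $b_n\le c_0n^{-2}$. ∎

### B.2 The Source Term

If $\beta\ge4$ or $u_0\equiv1$, set $\beta=4$ from now on. In those cases we use only upper bounds on fluctuations, and these remain valid. Take $L$ large, and put

$$\alpha=L^{-(2+\beta)/4},\qquad T=\alpha^{-2/3},\qquad T_*=T^{3/4}L^{1/4},\qquad \varepsilon=L^{-\beta/8}.$$

The Fourier multiplier of $P$ satisfies $|\hat P(\omega)|\le e^{-c|\omega|^2}$ on $[-\pi,\pi]^d$ and $\hat P(\omega)=1-\nu|\omega|^2/2+O(|\omega|^4)$, where $\nu=s(s+1)/3$. Call the Fourier transform of the coefficients of a linear statistic its *symbol*. By (I1) and (I2), for fixed $j$ and $m$,

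$$|\text{symbol of }Y|\lesssim|\omega|^je^{-cL|\omega|^2}\quad\Longrightarrow\quad\|Y\|_m\lesssim L^{-j/2-\beta/4}.\tag{8}$$

Write $\nabla_iu(p)=\frac12(u(p+e_i)-u(p-e_i))$. Let $\mathcal G_i$ be the event that

$$|u_\ell^i(p)-1|\le\varepsilon,\quad|\nabla u_\ell^i(p)|\le\varepsilon L^{-1/2}\qquad\text{for all }L/4\le\ell\le2L,\ |p|_\infty\le3sL.$$

By (8) and a union bound, $\mathbb P(\mathcal G_i^c)$ decays faster than every power of $L$. By Lemma 2 and Hölder's inequality, so does its contribution to any fixed moment of $\Theta_h$, uniformly in $h\le L$. We discard such contributions below. Put $\mathcal G=\mathcal G_1\cap\mathcal G_2$.

For a reference layer $h\in[L/2,L]$, define the slope and its error by

$$a^i=\frac{\nabla u_h^i(0)}{u_h^i(0)},\qquad \mathcal E_m^i(p)=\max_{\delta\in\mathcal K}\Big|\log\frac{u_m^i(p+\delta)}{u_m^i(p)}-\delta\cdot a^i\Big|.$$

**Lemma 5 (Source and slopes).** *Let $L/4\le m<2L$ and $|p|_\infty\le2sL$. With $\delta$ uniform in $\mathcal K$,*

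$$H_m(p)=\frac{1+O(\varepsilon)}8\operatorname{Var}_\delta\log\frac{u_m^1(p+\delta)}{u_m^2(p+\delta)}\quad\text{on }\mathcal G,\tag{9}$$

$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\mathcal E_m^i(p)^2\big]\lesssim\alpha^2\,\frac{1+|p|^2+|m-h|}L.\tag{10}$$

*Proof.* Abbreviate $u^i_\delta=u_m^i(p+\delta)$. Lagrange's identity gives

$$(R_{m+1}+PR_m)(p)\,H_m(p)=\frac1{2k^2}\sum_{\delta,\delta'}\Big(\sqrt{u^1_\delta u^2_{\delta'}}-\sqrt{u^1_{\delta'}u^2_\delta}\Big)^2.\tag{11}$$

For $z,z'=1+O(\varepsilon)$, we have $\sqrt z-\sqrt{z'}=(\frac12+O(\varepsilon))\log(z/z')$. This proves (9).

For (10), drop the index $i$, let $\varrho^2$ be the fraction in (10), and put $Y=u_m(p+\delta)-u_m(p)$. On $\mathcal G_i$, the error for this $\delta$ is at most a constant times

$$|Y-\delta\cdot\nabla u_h(0)|+|Y|\,|u_m(p)-u_h(0)|+Y^2.$$

Use $|e^{\mathrm i\omega\cdot p}-1|\le|\omega||p|$ and $|\hat P^m-\hat P^h|\lesssim|m-h||\omega|^2e^{-cL|\omega|^2}$ in (8). They give

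$$\|Y\|_4\lesssim\alpha,\qquad\|Y-\delta\cdot\nabla u_h(0)\|_2\lesssim\alpha\varrho,\qquad\|u_m(p)-u_h(0)\|_4\lesssim\varrho.$$

Since $\alpha\le\varrho$, (10) follows. ∎

### B.3 The Probability of a Small Angle

Set $\tau(0)=1$, and for $t>0$ set

$$\tau(t)=\begin{cases}\min\{1,(T/t)^3\},&d\ge2,\\ \min\{1,(T/t)^{3/2},(T/t)^{3/2}(T_*/t)^2\},&d=1.\end{cases}$$

**Lemma 6 (Small-angle bound).** *Let $L/2\le\ell\le L$, $|p|_\infty\le sL$ and $0<t\le L$. Almost surely,*

$$\mathbb P\big(\mathcal G,\ \theta_\ell(p)\le1/t\mid x^2\big)\lesssim\tau(t).$$

*Proof.* The claim is trivial when $t\le2T$, and hence when $\beta=4$. By monotonicity and the form of $\tau$, it suffices to treat integers $t\in[T,L/4]$. Fix $x^2$ satisfying $\mathcal G_2$.

*Step 1: a small angle forces a small source at many sites.* Set $\lambda=Kt^{-3}$. By (7), we can choose the constant $K$ so that $D_{1/2}^*(\lambda)\ge(c_0+2)t^{-2}$. On the event in the lemma, $D_\ell(p)\le t^{-2}$. Lemma 4 with $n=t$ therefore gives

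$$\frac1t\sum_{j=0}^{t-1}\pi_j\ge\frac1K,\qquad\pi_j:=\mathsf P_p\big(H_{\ell-1-j}(X_j)<\lambda\big).\tag{12}$$

*Step 2: one site.* For a point $(m,q)$ occurring in (12), define

$$b_i=\frac{u_m^2(q-e_i)-u_m^2(q+e_i)}{u_m^2(q-e_i)+u_m^2(q+e_i)},\qquad Y_i(q)=(1+b_i)u_m^1(q+e_i)-(1-b_i)u_m^1(q-e_i).$$

Keeping the terms $\delta=e_i$, $\delta'=-e_i$ in (11) shows that $Y_i(q)^2\lesssim H_m(q)$ on $\mathcal G$. Given $x^2$, the variable $Y_i(q)$ is a constant plus a linear statistic with symbol

$$2e^{\mathrm i\omega\cdot q}\hat P(\omega)^m(\mathrm i\sin\omega_i+b_i\cos\omega_i).$$

In a real linear combination of the last factors, retain only the imaginary part and integrate its square over $|\omega|\le L^{-1/2}$. By (I1), the covariance matrix of $(Y_i(q))_{i\le\min(d,2)}$ is at least $c\alpha^2I$. Assumption (I3) then gives

$$\mathbb P\big(\mathcal G,\ H_m(q)<\lambda\mid x^2\big)\lesssim(\sqrt\lambda/\alpha)^{\min(d,2)}\asymp(T/t)^{\frac32\min(d,2)}.$$

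Apply Markov's inequality to (12). This proves the lemma for $d\ge2$, and the bound $(T/t)^{3/2}$ for $d=1$.

*Step 3: two sites in 1D.* By (12), at least $t/(4K)$ indices $j\in[t/(4K),t)$ have $\pi_j\ge1/(4K)$. Let $X'$ be an independent copy of the walk. By the central limit theorem, there are constants $0<c_1<c_2$ such that

$$c_1\sqrt t\le|X_j-X_j'|\le c_2\sqrt t$$

with probability at least $1-1/(32K^2)$ throughout this range of $j$. For each of the indices above, the two walks are thus separated in this way and both see $H<\lambda$ with probability at least $1/(32K^2)$.

By Markov's inequality, it suffices to prove, for $c_1\sqrt t\le n\le c_2\sqrt t$, that

$$\mathbb P\big(\mathcal G,\ H_m(q)<\lambda,\ H_m(q+n)<\lambda\mid x^2\big)\lesssim\frac\lambda{\alpha^2\sqrt{t/L}}.\tag{13}$$

Indeed, the right side has order $(T/t)^{3/2}(T_*/t)^2$.

Let $b,b'$ be the coefficients from Step 2 at the two sites. Apart from a common factor, the two symbols are

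$$F=\mathrm i\sin\omega+b\cos\omega,\qquad\tilde F=e^{\mathrm in\omega}(\mathrm i\sin\omega+b'\cos\omega).$$

Restrict to $\omega\in[\omega_0,2\omega_0]$, where $\omega_0=1/(2c_2\sqrt L)$. Then $n\omega\le1$. On $\mathcal G_2$ we have $b,b'=o(\omega_0)$, so $|F|\asymp\omega_0$. Direct calculation gives

$$\operatorname{Im}(\tilde F\bar F)=\sin\omega\cos\omega\cos(n\omega)\,G(\omega),\qquad G(\omega)=(\tan^2\omega+bb')\frac{\tan n\omega}{\tan\omega}+b-b'.$$

The ratio $\tan n\omega/\tan\omega$ is nondecreasing and at least $n$, and $\tan^2\omega+bb'\ge0$. Hence $G'\ge2n\omega_0$, so $|G|\ge n\omega_0^2/2$ on at least half the interval. On that set, for every real $z$,

$$|\tilde F-zF|\ge\frac{|\operatorname{Im}(\tilde F\bar F)|}{|F|}\gtrsim n\omega_0^2.$$

By (I1),

$$\min_z\operatorname{Var}\big(Y(q+n)-zY(q)\big)\gtrsim n^2\omega_0^{4+\beta}\asymp\alpha^2t/L.$$

The covariance determinant of $(Y(q),Y(q+n))$ is therefore at least $c\alpha^4t/L$. Now (I3) gives (13). ∎

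## Appendix C. Proof of the Scaling Laws

Put $M=T^2$ for $d\ge2$, and $M=T^{3/2}T_*^{1/2}$ for $d=1$. Then

$$M=L^\gamma,\qquad\sum_{t=0}^L(t+1)\tau(t)\lesssim M.\tag{14}$$

Unrolling (1) gives, for $n<h$,

$$\Theta_h(0)=\sum_{t=0}^{n-1}\mathsf E_0\Big[\Sigma_{h-t}(X_t)\prod_{j=1}^t\chi_{h-j}(X_j)\Big]+\mathsf E_0\Big[\Theta_{h-n}(X_n)\prod_{j=1}^n\chi_{h-j}(X_j)\Big],\tag{15}$$

$$\Xi_h(0)=\mathsf E_0\prod_{j=1}^{L-h}\chi_{h+j}(X_j).\tag{16}$$

**Lemma 7 (Upper bounds).** *We have $\mathbb E\Theta_h^2\lesssim h^\gamma$. For $d\ge2$, also $\mathbb E|\Theta_L|^{5/2}\lesssim T^{5/2}$. For the pooled head, $A_h+B_h\lesssim M\tau(L-h)$.*

*Proof.* Take any $1\le t\le L$ points $(\ell_j,p_j)$ in the range of Lemma 6. By convexity,

$$\prod_{j=1}^t\chi_{\ell_j}(p_j)\le\exp\Big(-\frac1\pi\sum_j\theta_{\ell_j}(p_j)\Big)\le\frac1t\sum_je^{-t\theta_{\ell_j}(p_j)/\pi}.$$

Write $e^{-t\theta/\pi}=\int_0^\infty e^{-z}\mathbf 1\{\theta\le\pi z/t\}\,dz$. Since $\tau(t/z)\le z^4\tau(t)$ for $z\ge1$, Lemma 6 yields

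$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{j=1}^t\chi_{\ell_j}(p_j)\ \Big|\ x^2\Big]\lesssim\tau(t).\tag{17}$$

Let $Q_t=\mathsf E_0\prod_{j=1}^t\chi_{L-j}(X_j)$ and $n=\lfloor L/2\rfloor$. The numbers $Q_t\in[0,1]$ are nonincreasing, and $\mathbb E[\mathbf 1_{\mathcal G}Q_t]\lesssim\tau(t)$ for $t\le n$. On $\mathcal G$, (15) and Lemma 2 give

$$|\Theta_L|\le2\sum_{t<n}Q_t+2LQ_n\lesssim\sum_{t<n}Q_t.$$

For $m\ge1$, telescoping the partial sums gives $(\sum_tQ_t)^m\le m\sum_t(t+1)^{m-1}Q_t$. Taking $m=2$ and $m=5/2$ proves both moment bounds at layer $L$. Since $\Theta_h$ does not depend on the total depth, the first bound holds at every $h$.

In (16), keep only the last $\lceil(L-h)/2\rceil$ factors. By (17),

$$\mathbb E\big[\mathbf 1_{\mathcal G_2\cap\mathcal G_3}\Xi_h^{23}\mid x^1,x^2\big]\lesssim\tau(L-h).$$

Using $2|\Theta^{12}\Theta^{13}|\le(\Theta^{12})^2+(\Theta^{13})^2$ and symmetry, we obtain

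$$A_h+B_h\lesssim\mathbb E\big[(\Theta_h^{12})^2\Xi_h^{23}\big]\lesssim M\tau(L-h).\qquad∎$$

**Lemma 8 (Lower bounds).** *Let $n=\lfloor T/8\rfloor$ for $d\ge2$, and $n=\lfloor T_*/8\rfloor$ for $d=1$. For $L-n\le h\le L$, we have $A_h\gtrsim M^2/n^2$ for the pooled head and $A_h\gtrsim M$ for the dense head.*

*Proof.* Use the slopes at reference layer $h$, and define the average

$$\langle F\rangle=\frac1{n(2n+1)}\sum_{|j|\le n}\sum_{i=0}^{n-1}\mathsf E_0F_{h+j-1-i}(X_{|j|+i}).$$

By (10) and $n\le T_*$,

$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\langle(\mathcal E^i)^2\rangle\big]\lesssim\alpha^2n/L\le n^{-3}.$$

Call copy $i$ *regular* if $\mathcal G_i$ holds, $|a^i|\le K\alpha$, and $\langle(\mathcal E^i)^2\rangle\le Kn^{-3}$. For a large constant $K$, this has probability at least $1/2$.

Cover $\{|a|\le K\alpha\}$ by $J\asymp(1+\alpha n^{3/2})^d$ disjoint cubes of side $n^{-3/2}$. In all cases $n^2/J\asymp M$. By independence and convexity, two copies are regular with slopes in one cube with probability at least $1/(4J)$. For three copies, the probability is at least $1/(8J^2)$.

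For any pair on these events, (9) gives $\langle H\rangle\lesssim n^{-3}$. Apply Lemma 4 with $\lambda=0$ and average to get

$$\sum_{|j|\le n}\mathsf E_0\,\theta_{h+j}(X_{|j|})^2\lesssim n\big(n^{-2}+n\langle H\rangle\big)\lesssim\frac1n.$$

In particular $\theta_h(0)=o(1)$, so the gate factor in $A_h$ is at least $1/2$.

By Markov's inequality, with walk probability at least $1/2$ the sum of squared angles is $O(1/n)$. On that event every angle is $o(1)$, and their sum is $O(1)$ by Cauchy–Schwarz. The products in (15) and (16) are then bounded below, as are the factors $\Sigma$. All terms in those formulas are nonnegative by Lemma 2. Thus $\Theta_h\gtrsim n$ and $\Xi_h\gtrsim1$.

The integrands defining $A_h$ are nonnegative everywhere. Therefore $A_h\gtrsim n^2/J^2$ for the pooled head, and $A_h\gtrsim n^2/J$ for the dense head. ∎

**Proof of Theorem 1.** For the pooled head, (4), (14) and Lemma 7 give $\bar S\lesssim\eta^2M^2/L$. Summing Lemma 8 over $L-n\le h\le L$, with weights $L-h$, gives the reverse inequality.

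For the dense head, $A_h$ and $B_h$ do not depend on $L$. Lemmas 7 and 8 give $A_h\asymp h^\gamma$ for large $h$, and $B_h\lesssim h^\gamma$. Consequently

$$\boxed{\ \bar S_{\rm pool}\asymp\eta^2L^{2\gamma-1},\qquad\bar S_{\rm dense}\asymp\eta^2L^{\gamma+1}.\ }$$

Setting $\bar S=1$ proves the theorem. ∎

**Proof of Theorem 3.** Here $M=T^2$ and $n\asymp T$. Equation (4) and Lemmas 7 and 8 give

$$S_L\asymp\eta^2T^3,\qquad S_{L-t}\lesssim\eta^2T^2\sum_{j\ge t}(T/j)^3\lesssim\eta^2T^5t^{-2}.$$

Substitute $T=L^{(2+\beta)/6}$ and $(\eta^\star)^2\asymp L/T^4$. The condition $S_L=1$ gives $\eta\asymp T^{-3/2}$. ∎

## Appendix D. Proof of Theorem 2

**Part (b).** For independent pixels, $\gamma\ge17/16$, so $\bar S\gtrsim\eta^2L^{9/8}$ for either head. For $N\ge L^3$, Lemma 3 gives $|\bar S^N-\bar S|\lesssim\eta^2L=o(\bar S)$. Both quantities are proportional to $\eta^2$, which proves the claim.

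**Part (a): limiting slopes.** Now $\beta=d\in\{2,3\}$, so $T=o(L)$. Fix $b\ge0$ and take the reference layer $h=L-\lfloor bT\rfloor$. The coordinates of $\nabla u_h(0)$ are uncorrelated, each with variance

$$\frac V{(2\pi)^d}\int_{[-\pi,\pi]^d}\sin^2\omega_1\,\hat P(\omega)^{2h}\,d\omega\sim\frac{V\alpha^2}{2\nu(4\pi\nu)^{d/2}}.$$

Their coefficients are $O(L^{-(d+1)/2})=o(\alpha)$, so the Lindeberg central limit theorem applies. Also $u_h(0)\to1$ in probability. Define

$$\lambda_{ij}=\nu|a^i-a^j|^2/8,\qquad\vartheta_{ij}=(3\pi\lambda_{ij})^{1/3}.$$

Then $(T\vartheta_{ij}/\pi)_{i<j}$ converges jointly in law to $(\rho_{ij})_{i<j}$.

**Angles along the walk.** Fix a pair and a constant $K$. For $|j|\le KT$, write $\theta^{(j)}=\theta_{h+j}(X_{|j|})$. In this paragraph probabilities and expectations include the walk.

Since $\operatorname{Var}_\delta(\delta\cdot a)=\nu|a|^2$, equations (9) and (10) show that

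$$\mathbb E\big[\mathbf 1_{\mathcal G}|H_m(X_i)-\lambda|\big]=o(\alpha^2)=o(T^{-3})$$

uniformly when $i$ and $|m-h|$ are $O(T)$. Lemma 4 is deterministic, so it applies with this random $\lambda$. Use it with $r_\pm=1\pm\varepsilon$ and $n=\lfloor K'T\rfloor$. Letting $L\to\infty$ and then $K'\to\infty$, and using (7), gives

$$T(\theta^{(j)}-\vartheta)\to0\quad\text{in probability, uniformly in }|j|\le KT.$$

Lemma 4 with level $0$ and $n=\lfloor T\rfloor$ gives $\mathbb E[\mathbf 1_{\mathcal G}(T\theta^{(j)})^2]\lesssim1$. The convergence therefore also holds in $L^1$ on $\mathcal G$. It follows that $\sum_j|\theta^{(j)}-\vartheta|$ and $\sum_j(\theta^{(j)})^2$ tend to zero in probability.

Hence, uniformly for $t\le KT$, the products of $t$ gate factors in (15) and (16) differ from $e^{-t\vartheta/\pi}$ by $o(1)$ in probability. The factors $\Sigma$ tend to $1$. All these quantities are bounded on $\mathcal G$, so we may average over the walk.

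**Limiting kernels.** Take $n=\lfloor h/2\rfloor$ in (15). By (17), applied at depth $h$, the terms with $t\ge KT$ and the remainder together have expected size $O(T/K^2)+o(T)$. Letting $K\to\infty$ yields

$$\big(\Theta_h^{12}/T,\ \Theta_h^{13}/T,\ \Xi_h^{23},\ \Gamma_h^{123},\ \chi_h^{12}\big)\ \Longrightarrow\ \big(\rho_{12}^{-1},\ \rho_{13}^{-1},\ e^{-b\rho_{23}},\ 1,\ 1\big).$$

The $5/2$-moment bound in Lemma 7 makes the products defining $A_h/T^2$ uniformly integrable.

**Summation.** For the pooled head we obtain

$$T^{-2}A_{L-\lfloor bT\rfloor}\to\mathbb E\big[\rho_{12}^{-1}\rho_{13}^{-1}e^{-b\rho_{23}}\big].$$

By Lemma 7, the left side is $O(\min\{1,b^{-3}\})$ whenever the layer exists, and $\sum_hB_h\lesssim T^3$. Dominated convergence in (4) gives

$$\bar S_{\rm pool}\sim\frac{k^2\eta^2}4\frac{T^4}L\int_0^\infty b\,\mathbb E\frac{e^{-b\rho_{23}}}{\rho_{12}\rho_{13}}\,db=\frac{k^2\eta^2}4\,L^{(1+2d)/3}\,\mathbb E\big[\rho_{12}^{-1}\rho_{13}^{-1}\rho_{23}^{-2}\big].$$

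The same domination shows that this expectation is finite.

For the dense head, taking $b=0$ gives $A_L\sim L^\gamma\,\mathbb E\rho_{12}^{-2}$, with a finite constant. Since $A_h$ does not depend on the total depth, (4) yields

$$\bar S_{\rm dense}\sim\frac{k^2\eta^2}4\,\frac{\mathbb E\rho_{12}^{-2}}{(\gamma+1)(\gamma+2)}\,L^{\gamma+1}.$$

Solving $\bar S=1$ completes the proof of Theorem 2. ∎
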